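# Regret of Near-Bayes Decision Makers under General Priors and Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer pre-trained to predict optimal actions approximates a Bayes rule: posterior averaging under the squared loss, and posterior sampling under the cross-entropy loss. Wang, Chen, Talluri and Li (2025) bound the regret of such a model through the minimum eigenvalue of its information matrix, for a uniform prior and a log-concave likelihood. We prove a bound that recovers their rate, allows general priors and history-dependent contexts, and needs exploration only in the directions that affect the current decision. The bound separates the two losses. In contextual pricing with $n$ candidate environments and $d$ features, perturbed posterior averaging has regret $O(\sqrt{T\log(nT)})$. For long horizons, the worst-case regret of perturbed posterior sampling is $\sqrt{T\log n\cdot\min\{\sqrt d,\log n\}}$, with upper and lower bounds that match up to logarithms of $T$. For $n=2^d$, the two rates are $\sqrt{dT}$ and $d^{3/4}\sqrt T$.

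## 1 Introduction

We consider a decision maker who faces an unknown environment for $T$ periods and delegates each decision to a pre-trained sequence model $\mathtt{TF}$. In the OMGPT framework of Wang et al. (2025), this model is trained on simulated environments to predict the optimal action. The minimizer of the population training loss is a Bayes rule $\mathtt{Alg}^*$. Their main result, Theorem 5.9, states that for every environment $\gamma\in\mathbb R^d$,

$$
\mathrm{Regret}(\mathtt{TF};\gamma)=\tilde O\Big(\Delta_{\rm Exploit}T+\mathbb E\Big[t_0+\sum_{t=t_0}^T\frac d{\lambda_{t-1}}\Big]\Big).\tag{1}
$$

Here $\Delta_{\rm Exploit}$ is the reward lost per period by deviating from $\mathtt{Alg}^*$. The number $\lambda_t$ is the minimum eigenvalue of the information matrix, and $t_0$ is the first period with $\lambda_{t-1}>0$.

This guarantee has two limitations. First, it requires the whole parameter to be learned. If one feature stays inactive for half of the horizon, the bound is linear in $T$. Second, it requires a uniform prior and a smooth log-concave likelihood. For a pool of $n$ environments, its problem-independent counterpart (their Theorem 5.11) grows linearly in $n$.

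Our contributions are the following.

- **A stronger upper bound.** Theorem 4.5 removes the need for a minimum eigenvalue, a uniform prior, log-concavity and independent contexts. It recovers (1), and it replaces $n$ by $\log n$ for finite pools.
- **A dimension-free bound for posterior averaging.** In smooth problems, the learning cost of averaging is linear in a log-prior-mass complexity $K$. In pricing this gives regret $O(\sqrt{KT})$ for every prior and every context process.
- **The sharp rate for posterior sampling.** The corresponding cost for sampling is $K\min\{K,\sqrt d\}$, up to logarithms of $T$. Theorem 4.9 shows that this is attained in a linear pricing problem, whatever the size of the price perturbation.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 concludes, and the appendices contain the proofs.

## 2 Literature Review

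### 2.1 Pre-trained Models for Decision Making

Lee et al. (2023) connect supervised pre-training to posterior sampling, and Lin et al. (2024) bound the error of imitating a given algorithm. Tan et al. (2026) and Mukherjee et al. (2026) bound the Bayesian regret of in-context posterior samplers. Like Wang et al. (2025), we instead seek a guarantee for each fixed environment.

### 2.2 Frequentist Behavior of the Posterior

Prior mass controls the error of the Bayes predictive distribution (Barron, 1987; see Ohn, 2026, for approximate posteriors). It also controls the error of a *tempered* posterior (Zhang, 2006; see Jaiswal et al., 2026, for bandits). Neither result covers $\mathtt{Alg}^*$, which applies a nonlinear action map to the *exact* posterior.

The closest statistical result is due to Poland (2006). He bounds the cumulative error of exact posterior draws from a countable class by an entropy potential. Our auxiliary $K^2$ bound is a version of his result for general spaces. Its proof combines tempering with the cell-wise predictive densities of Walker (2004). Our main additions are the $K$ and $K\sqrt d$ bounds and the dimension-dependent lower bound.

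### 2.3 Contextual Pricing

Xu and Wang (2024) obtain regret $O(\sqrt{dT\log T})$ under adversarial contexts with a perturbed online Newton method. They and Zhao et al. (2024) prove $\Omega(\sqrt{dT})$ lower bounds in generalized linear models. Chai et al. (2024) obtain dimension-free rates for long horizons under conditions on independent contexts. These upper bounds concern purpose-built algorithms. We borrow from Xu and Wang the observation that a price perturbation is informative about the current context.

The exponent $d^{3/4}$ also appears in Jin (2026), as a minimax rate for linear bandits with adaptive action sets. Here it is the cost of one particular rule, in a problem where $\tilde O(\sqrt{dT})$ is achievable.

## 3 Problem Setup

Let $T\ge3$, let $\pi_0$ be a prior on $\Gamma\subset\mathbb R^d$, and fix the true environment $\gamma\in\Gamma$. In period $t$:

1. A context $X_t$ is drawn from an arbitrary distribution that may depend on the past.
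2. The model draws an action $a_t$ given the history $H_t$, which consists of the past and $X_t$.
3. An observation $O_t$ is drawn from the density $p_\gamma(\cdot\mid X_t,a_t)$.

Let $\mathcal F_t$ be generated by the first $t$ periods, and let $\mathcal G_t=\sigma(\mathcal F_{t-1},X_t,a_t)$.

**Performance metric.** Write $r$ for the expected reward under $\gamma$, and $a^*_{\gamma'}(x)$ for the optimal action under $\gamma'$. Put $a_t^*=a^*_\gamma(X_t)$ and

$$
\mathrm{Regret}(\mathtt{TF};\gamma)=\mathbb E\sum_{t=1}^T\big[r(X_t,a_t^*)-r(X_t,a_t)\big].
$$

**The Bayes rule.** The posterior is $\pi_t(d\gamma')\propto p_{\gamma'}(O_t\mid X_t,a_t)\,\pi_{t-1}(d\gamma')$, left unchanged if the normalizer vanishes. As in the proofs of Wang et al., the law of the contexts does not enter the likelihood.

Under the squared, cross-entropy and absolute losses, $\mathtt{Alg}^*(H_t)$ is respectively the mean, a draw, and a median of $a^*_{\gamma'}(X_t)$ for $\gamma'\sim\pi_{t-1}$ (their Corollary 5.2). We call these rules averaging, sampling and the median rule.

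**Notation.** We write $\pi[f]=\int f\,d\pi$, $\|y\|_A^2=y^\top Ay$, and

$$
\delta=\gamma'-\gamma,\qquad m_t=\pi_t[\delta],\qquad \Sigma_t=\pi_t[\delta\delta^\top].
$$

The squared Hellinger distance is $\mathsf H^2(p,q)=1-\int\sqrt{pq}$.

## 4 Regret Analysis of a Pre-trained Model

We first state the result informally.

**Theorem 4.1 (Regret Upper Bound, Informal).** *Suppose the information gathered in each period dominates $\Delta_{\rm Explore}$ times the quadratic form that governs that period's regret. Then*

$$
\mathrm{Regret}(\mathtt{TF};\gamma)=\tilde O\big(\Delta_{\rm Exploit}T+\mathcal C/\Delta_{\rm Explore}\big).
$$

*In smooth models, $\mathcal C=K$ for averaging and $\mathcal C=K\min\{K,\sqrt d\}$ for sampling.*

### 4.1 Assumptions

A single number $\kappa\ge1$ bounds all regularity constants.

**Assumption 4.2 (Environment Space).** The diameter of $\Gamma$ and the regret of any single action are at most $\kappa$. There is a partition $\Gamma_1,\dots,\Gamma_N$ of $\Gamma$, with $\gamma\in\Gamma_1$ and $\pi_0(\Gamma_1)>0$, such that any two environments in the same cell have observation laws within Hellinger distance $T^{-2}$ at every $(x,a)$. Define

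$$
K=\log\frac{NT}{\pi_0(\Gamma_1)}.
$$

For a uniform prior on $n$ environments, singletons give $K=\log(n^2T)$.

**Assumption 4.3 (Observation Distribution).** There is a bounded positive semidefinite matrix function $\Delta(x,a)$ with the following properties, for all $x,a,\gamma'$.

- (i) $\|\delta\|_\Delta^2\le\kappa\,\mathsf H^2(p_\gamma,p_{\gamma'})$.
- (ii) $\Delta=M^\top M$ with $\|M\|\le\kappa$, and there is a vector statistic $S(O)$ whose mean $\mu(\gamma')=\mathbb E_{\gamma'}S$ satisfies $\mu(\gamma)=0$ and

$$
\mathbb E_{\gamma'}SS^\top\preceq\kappa I,\qquad
\kappa\langle\mu,M\delta\rangle\ge\|M\delta\|^2,\qquad
\|\mu-M\delta\|\le\kappa\big(\|M\delta\|^2+T^{-1}\big).
$$

The objects $M$ and $S$ may depend on $x,a,\gamma$, and they are used only in the analysis. For example, suppose the observation has bounded variance and mean $g(z^\top\gamma')$, where $z=z(x,a)$ is bounded. If $g'$ lies between positive constants and $g''$ is bounded, then (ii) holds with $S=O-g(z^\top\gamma)$ and $M=g'(z^\top\gamma)z^\top$. The noise may be heavy-tailed or multimodal.

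**Assumption 4.4 (Reward Gaps).** We have

$$
\mathbb E\sum_t\big[r(X_t,\mathtt{Alg}^*(H_t))-r(X_t,a_t)\big]\le\Delta_{\rm Exploit}T.
$$

Moreover, let $\mathrm{gap}_t=\mathbb E[r(X_t,a_t^*)-r(X_t,\mathtt{Alg}^*(H_t))\mid H_t]$. For some bounded positive semidefinite $Q_t=Q(X_t)$, one of the following holds for all $t$:

- (i) $\mathrm{gap}_t\le\operatorname{tr}(Q_t\Sigma_{t-1})$;
- (ii) $\mathrm{gap}_t\le\|m_{t-1}\|^2_{Q_t}+\big(\operatorname{tr}(Q_t\Sigma_{t-1})\big)^2$.

Wang et al. assume (i) with $Q=C_rI$. Condition (ii) describes averaging when regret is at most quadratic in the action error and $a^*_{\gamma'}$ is smooth in $\gamma'$. Its two terms come from a Taylor expansion of $a^*_{\gamma'}$.

### 4.2 Regret Upper Bound

Put $\Delta_t=\Delta(X_t,a_t)$, $\bar\Delta_t=\mathbb E[\Delta_t\mid\mathcal F_{t-1}]$ and $\bar Q_t=\mathbb E[Q_t\mid\mathcal F_{t-1}]$. For $v\ge0$ define

$$
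u_t(v)=\inf\Big\{u\ge0:\ \bar Q_t\preceq u\sum_{s<t}(\Delta_s+\bar\Delta_s)+v\bar\Delta_t\Big\}\in[0,\infty].
$$

The directions that matter in period $t$ can thus be covered by past information, by current information, or by both.

**Theorem 4.5 (Regret Upper Bound).** *Under Assumptions 4.2, 4.3(i) and 4.4, for every $v\ge0$,*

$$
\mathrm{Regret}(\mathtt{TF};\gamma)\le\Delta_{\rm Exploit}T+C\Big(1+v\,\mathcal C+\mathbb E\sum_{t=1}^T\min\{1,Ku_t(v)\}\Big),
$$

*where $C$ depends only on $\kappa$, polynomially. One may take $\mathcal C$ as follows.*

- *(a) $\mathcal C=K^2$, with no further condition.*
- *(b) $\mathcal C=K\sqrt{d\log T}$ under Assumption 4.3(ii).*
- *(c) $\mathcal C=K+d\log T$ under Assumption 4.3(ii), if $\Gamma$ is convex, $\pi_0$ has a log-concave density, and $\log p_{\gamma'}(o\mid x,a)+\frac1{2\kappa}\|\gamma'\|^2_{\Delta(x,a)}$ is concave in $\gamma'$.*
- *(d) $\mathcal C=K$ under Assumptions 4.3(ii) and 4.4(ii), if $\operatorname{tr}\Delta\le\kappa$ and $\operatorname{tr}Q\le\kappa$.*

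To compare with (1), recall the likelihood conditions of Wang et al., with constants $c_0$ and $B$:

> **(W)** Under $p_\gamma$, the variable $\log(p_\gamma/p_{\gamma'})$ has mean at least $\|\delta\|_\Delta^2$ and is sub-Gaussian about its mean with variance proxy $c_0\|\delta\|_\Delta^2$. The log-likelihood is concave in $\gamma'$, with Hessian of norm at most $B$.

We read the concavity condition as holding on a convex domain.

**Proposition 4.6.** *Suppose (W) holds on a convex body $\Gamma_0\supseteq\Gamma$ of diameter $O(1)$.*

1. *Assumption 4.3(i) holds with $\kappa=O(1)$.*
2. *The uniform prior on $\Gamma=\Gamma_0$ has $K=O(d\log T)$.*
3. *If $\gamma$ is interior to $\Gamma_0$, the Fisher information at $\gamma$ is within constant factors of $\Delta$. With it in place of $\Delta$, all of Assumption 4.3 holds with $\kappa=O(\sqrt{\log T})$.*

Take $v=0$ and $Q=C_rI$. Then $u_t(0)\le C_r/\lambda_{t-1}$, so Theorem 4.5 gives (1). For a pool of $n$ environments, it replaces the factor $n\log(nT)$ by $\log(nT)$. The case $v>0$ has no counterpart in (1), and it remains useful when $\lambda_T=0$.

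### 4.3 Examples

**Example 4.7 (Dynamic Pricing).** Demand is $D_t=\alpha^\top X_t+(\beta^\top X_t)a_t+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,1)$, $X_t\in\mathbb R^d$ and $\gamma=(\alpha,\beta)$. The reward is $a_tD_t$. Contexts, parameters and prices have norm $O(1)$. In every environment, the slope $\beta^\top x$ is below a negative constant, and the optimal price lies at least a constant $\sigma_0$ inside the price interval.

As in Wang et al., let $a_t=\mathtt{Alg}^*(H_t)\pm\sigma$ with independent fair signs. For a suitable $\sigma\le\sigma_0$, the regret is bounded as follows.

| Rule | Prior | Contexts | Regret |
|---|---|---|---|
| Averaging | any | any | $O(\sqrt{KT})$ |
| Sampling or median | any | any | $O\big(\sqrt{KT\min\{K,\sqrt{d\log T}\}}\big)$ |
| Sampling or median | any | i.i.d. | $O(\sqrt{KT\log T})$ |
| All three | uniform on a convex body | any | $O(\sqrt{dT\log T})$ |

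Wang et al. obtain $\tilde O(d\sqrt T)$ for averaging, with a uniform prior and i.i.d. contexts whose covariance is bounded below. In that setting, part of our gain in $d$ comes from tuning $\sigma$. No tuning of (1) gives the rows with arbitrary contexts.

**Example 4.8 (Censored Newsvendor).** The decision maker orders $a_t$ from a bounded interval and sees only $\min\{D_t,a_t\}$. The overage and underage costs $h,l$ are known constants. Suppose demand densities are bounded in all environments, and the true distribution function satisfies $|F_\gamma(a\mid x)-\frac l{h+l}|\ge c|a-a^*_\gamma(x)|$ on the interval. Under Assumption 4.2, the median rule gives

$$
\mathrm{Regret}(\mathtt{TF};\gamma)=O\Big(K^2+\mathbb E\sum_t\big(a_t-\mathtt{Alg}^*(H_t)\big)^2\Big).
$$

No exploration is needed. Uniform demand noise, which Wang et al. use in their experiments and which violates (W), is allowed.

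### 4.4 Regret Lower Bound on a Finite Environment Space

**Theorem 4.9 (Regret Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge26$, $n\ge55$ and $k_*=\min\{\sqrt d,\log n\}$, and suppose $T\ge Ck_*(k_*^4+\log^2T)\log n$.*

*There is a pricing instance as in Example 4.7, with a uniform prior on at most $n$ environments, a member $\gamma$ of that pool, and a history-dependent context rule, on which posterior sampling satisfies*

$$
\mathrm{Regret}(\mathtt{TF};\gamma)\ge c\sqrt{T\log n\cdot\min\{\sqrt d,\log n\}}.
$$

*This holds for every feasible price perturbation that has mean zero given the history and the sampled price, including no perturbation.*

Hence the smaller of the bounds (a) and (b) in Theorem 4.5 cannot be improved beyond logarithms of $T$. For $n=2^d$ and $T\ge C'd^{7/2}$, sampling loses $\Omega(d^{3/4}\sqrt T)$. Perturbed averaging with the same prior loses $\tilde O(\sqrt{dT})$ under every context rule.

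## 5 Conclusion

The regret of a near-Bayes decision maker can be controlled without learning the whole environment and without a uniform prior. In this generality the pre-training loss affects the rate.

Three limits remain. As in Wang et al., closeness of the trained network to $\mathtt{Alg}^*$ is an assumption. The lower bound is for long horizons and matches only up to logarithms of $T$. We prove no lower bound for the median rule.

## Appendix A. Proof and Discussion of Theorem 4.5

In period $t$, let $p_t=p_\gamma(\cdot\mid X_t,a_t)$ be the true density and $\bar p_t=\pi_{t-1}[p_{\gamma'}(\cdot\mid X_t,a_t)]$ the predictive density. Define

$$
h_t(\gamma')=\mathsf H^2\big(p_t,p_{\gamma'}(\cdot\mid X_t,a_t)\big),\qquad
\bar h_t=\mathbb E[h_t\mid\mathcal F_{t-1}],\qquad
b_t=\mathsf H^2(p_t,\bar p_t).
$$

Writing $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and applying Cauchy–Schwarz gives

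$$
|\mathbb E_pf-\mathbb E_qf|\le2\,\mathsf H(p,q)\sqrt{\mathbb E_pf^2+\mathbb E_qf^2}.\tag{2}
$$

We use two lemmas, proved in Section A.2.

**Lemma A.1 (Posterior Concentration).** *On an event $\mathcal E$ of probability at least $1-7T^{-2}$:*

1. *For every $t\le T$, $\pi_t\{\sum_{s\le t}h_s>9K\}\le T^{-2}$, and hence $\pi_t[\sum_{s\le t}h_s]\le10K$. The same holds for $\bar h_s$.*
2. *$\sum_tb_t\le3K$.*
3. *$\sum_t\pi_{t-1}[h_t]\le70K^2$.*

Every sum here is at most $T$, so the bounds also hold in expectation with larger constants.

For $\omega\in\{0,1\}$ put $W_t=I+\omega\sum_{s\le t}\Delta_s$. Given $\mathcal G_t$, view $\zeta_t=m_t-m_{t-1}$ as a function of the observation, and set $J_t=\mathbb E_{\bar p_t}\|\zeta_t\|^2_{W_t}$.

**Lemma A.2 (Movement of the Posterior Mean).** $\mathbb E\sum_tJ_t\le CK^{1+\omega}$.

### A.1 Proof of Theorem 4.5

**Reduction.** Put $\Theta_t=\Sigma_t$ in cases (a)–(c), and $\Theta_t=m_tm_t^\top+\Sigma_t^2$ in case (d). Always $\Theta_t\preceq C\Sigma_t$. We claim that

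$$
\mathrm{gap}_t\le C\operatorname{tr}(Q_t\Theta_{t-1}).
$$

In case (d), this follows from $(\operatorname{tr}Q\Sigma)^2\le\operatorname{tr}(Q)\operatorname{tr}(Q\Sigma^2)$. In the other cases, put $y=\operatorname{tr}(Q_t\Sigma_{t-1})$. Either form of Assumption 4.4 gives $\mathrm{gap}_t\le\min\{\kappa,y+y^2\}\le Cy$.

On $\mathcal E$, Assumption 4.3(i) and Lemma A.1(1) give

$$
\operatorname{tr}\Big(\sum_{s<t}(\Delta_s+\bar\Delta_s)\,\Sigma_{t-1}\Big)\le20\kappa K.
$$

By the definition of $u_t(v)$,

$$
\mathbb E[\mathrm{gap}_t\mid\mathcal F_{t-1}]\le C\min\{1,Ku_t(v)\}+Cv\operatorname{tr}(\bar\Delta_t\Theta_{t-1})+\kappa\mathbf 1_{\mathcal E^c}.
$$

The regret is at most $\Delta_{\rm Exploit}T+\mathbb E\sum_t\mathrm{gap}_t$. It therefore remains to prove

$$
\mathbb E\sum_t\operatorname{tr}(\Delta_t\Theta_{t-1})\le C\,\mathcal C.\tag{3}
$$

Write $e_t=\operatorname{tr}(\Delta_t\Sigma_{t-1})$. Assumption 4.3(i) gives $e_t\le\kappa\,\pi_{t-1}[h_t]\le\kappa$.

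**Case (a).** Inequality (3) follows from Lemma A.1(3).

**A one-period inequality.** Condition on $\mathcal G_t$, and write $\pi,m,\Sigma$ for their values at time $t-1$. Let $\bar\mu=\pi[\mu]=\mathbb E_{\bar p_t}S$ and $\Xi=\mathbb E_{\bar p_t}[S\zeta_t^\top]$. Bayes' rule gives

$$
\pi[\mu\delta^\top]=\mathbb E_{\bar p_t}[Sm_t^\top]=\Xi+\bar\mu m^\top.\tag{4}
$$

Since $\mathbb E_{\bar p_t}SS^\top\preceq\kappa I$, we have $\|\Xi y\|^2\le\kappa\,\mathbb E_{\bar p_t}\langle\zeta_t,y\rangle^2$ for all $y$. This fact, and (2) with $\mathbb E_{p_t}S=0$, give

$$
\|\Xi W_t^{1/2}\|_F^2\le\kappa J_t,\qquad\|\bar\mu\|^2\le8\kappa b_t.\tag{5}
$$

Take the Frobenius inner product of (4) with $M$, and use $\|Mm\|^2\le e_t$:

$$
e_t/\kappa\le\pi[\langle\mu,M\delta\rangle]\le\sqrt{\kappa J_t\operatorname{tr}(W_t^{-1}\Delta_t)}+\sqrt{8\kappa b_te_t}.
$$

Absorbing the last term yields

$$
e_t\le C\Big(\sqrt{J_t\operatorname{tr}(W_t^{-1}\Delta_t)}+b_t\Big).\tag{6}
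$$

**Case (b).** Take $\omega=1$. Concavity of $\log\det$ gives the classical bound (Lai and Wei, 1982)

$$
\sum_t\operatorname{tr}(W_t^{-1}\Delta_t)\le\log\det W_T\le Cd\log T.
$$

Sum (6), then apply Cauchy–Schwarz and both lemmas. This gives $\mathbb E\sum_te_t\le C\sqrt{K^2d\log T}+CK$.

**Case (c).** We use the Brascamp–Lieb inequality: a density proportional to $e^{-y^\top Py/2}g(y)$, with $P\succ0$ and $g$ log-concave, has covariance at most $P^{-1}$.

Apply it to $\pi$ reweighted by $e^{-\eta\|\gamma'\|^2}$, and let $\eta\downarrow0$. The covariance $A=\Sigma-mm^\top$ then satisfies $A^{1/2}(\sum_{s<t}\Delta_s)A^{1/2}\preceq\kappa I$. Also $A\preceq\kappa^2I$, so $A\preceq CW_{t-1}^{-1}$ with $\omega=1$. Hence

$$
\operatorname{tr}(\Delta_tA)\le C\min\{1,\operatorname{tr}(W_{t-1}^{-1}\Delta_t)\}\le C\log\frac{\det W_t}{\det W_{t-1}}.
$$

Assumption 4.3 implies $\|\mu\|\le C(\|M\delta\|+T^{-1})$. Therefore

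$$
e_t/\kappa\le\pi[\langle\mu,M(\delta-m)\rangle]+\langle\bar\mu,Mm\rangle
\le C\sqrt{(e_t+T^{-2})\operatorname{tr}(\Delta_tA)}+\sqrt{8\kappa b_te_t}.
$$

Thus $e_t\le C(\operatorname{tr}(\Delta_tA)+b_t+T^{-2})$, and summing proves (3).

**Case (d).** Take $\omega=0$. Since $\operatorname{tr}\Delta_t\le\kappa$ and $b_t\le1$, inequality (6) gives $e_t^2\le C(J_t+b_t)$. The remainder bound in Assumption 4.3(ii), together with (4), gives

$$
\|Mm-\bar\mu\|\le\kappa(e_t+T^{-1}),\qquad
\|M\Sigma-\Xi-\bar\mu m^\top\|_F\le\kappa^2(e_t+T^{-1}).
$$

By (5),

$$
\operatorname{tr}(\Delta_t\Theta_{t-1})=\|Mm\|^2+\|M\Sigma\|_F^2\le C(J_t+b_t+T^{-2}).
$$

By the two lemmas, the expected sum is at most $CK$. ∎

**Discussion of the technique.** The proof of (1) bounds the posterior error separately at each time. We instead charge the error to the movement it causes in the posterior mean. Identity (4) is a discrete form of the link between that movement and the posterior covariance, familiar from filtering and stochastic localization (Eldan, 2013). Under a fixed $\gamma$ the posterior mean is not a martingale, and Lemma A.2 pays for its drift with the predictive error $b_t$.

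### A.2 Proofs of the Lemmas

**Proof of Lemma A.1.** Discard cells of prior mass zero, and put $w_j=\pi_0(\Gamma_j)$. Let $\Lambda_{t,j}$ be the likelihood ratio against $\gamma$ after $t$ periods, averaged over $\pi_0(\cdot\mid\Gamma_j)$. Put $Z_t=\sum_jw_j\Lambda_{t,j}$, so that $\pi_t(\Gamma_j)=w_j\Lambda_{t,j}/Z_t$ when $Z_t>0$.

We have $\Lambda_{t,j}=\Lambda_{t-1,j}\,q_{t,j}(O_t)/p_t(O_t)$, where $q_{t,j}$ is a $\mathcal G_t$-measurable mixture of densities from $\Gamma_j$. Let $g_{t,j}=\mathsf H^2(p_t,q_{t,j})$ and $\bar g_{t,j}=\mathbb E[g_{t,j}\mid\mathcal F_{t-1}]$. Convexity of $\mathsf H^2$ and the triangle inequality give

$$
g_{t,1}\le T^{-4},\qquad h_t\le2g_{t,j}+2T^{-4}\ \text{ on }\Gamma_j.\tag{7}
$$

*The denominator.* Let $\tau$ be the first time that $\Lambda_{t,1}<1/4$, capped at $T$. By (7), the process $(1-T^{-4})^{-t}\sqrt{\Lambda_{t,1}}$ is a submartingale, so $\mathbb E\sqrt{\Lambda_{\tau,1}}\ge1-T^{-3}$. Also $\mathbb E\Lambda_{\tau,1}\le1$. Hence $\mathbb E(1-\sqrt{\Lambda_{\tau,1}})^2\le2T^{-3}$. So $\Lambda_{t,1}\ge1/4$ for all $t$, except with probability $8T^{-3}$.

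*Supermartingales.* Put $\eta=1/(6K)$ and

$$
\Psi_t=\sum_jw_j\Lambda_{t,j}^{1-\eta},\qquad
\tilde w_{t,j}=w_j\Lambda_{t,j}^{1-\eta}/\Psi_t,\qquad
\tilde g_t=\sum_j\tilde w_{t-1,j}\,g_{t,j}.
$$

The inequality $q^{1-\eta}p^\eta\le(1-2\eta)q+2\eta\sqrt{pq}$ gives $\mathbb E[\Psi_t\mid\mathcal G_t]\le(1-2\eta\tilde g_t)\Psi_{t-1}$. By this and the definition of $\mathsf H^2$, the following are nonnegative supermartingales starting at 1:

$$
\sqrt{\Lambda_{t,j}}\,e^{\sum_{s\le t}g_{s,j}},\quad
\sqrt{\Lambda_{t,j}}\,e^{\sum_{s\le t}\bar g_{s,j}},\quad
\sqrt{Z_t}\,e^{\sum_{s\le t}b_s},\quad
\Psi_t\,e^{2\eta\sum_{s\le t}\tilde g_s}.
$$

Let $\mathcal E$ be the event that, for all $t$ and $j$, the first two are at most $NT^2$, the last two are at most $T^2$, and $\Lambda_{t,1}\ge1/4$. Ville's maximal inequality gives $\mathbb P(\mathcal E^c)\le4T^{-2}+8T^{-3}\le7T^{-2}$.

On $\mathcal E$ we have $Z_t,\Psi_t\ge w_1/4$. Since $e^K\ge3$,

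$$
\frac{\Lambda_{t,j}}{Z_t}\,e^{2\sum_{s\le t}g_{s,j}}\le\frac{4N^2T^4}{w_1}\le e^{6K}.\tag{8}
$$

*Part 1.* By (8), the cells with $\sum_{s\le t}g_{s,j}>4K$ have total posterior mass at most $e^{-2K}\le T^{-2}$. On the other cells, (7) gives $\sum_{s\le t}h_s\le9K$. The argument for $\bar h_s$ is identical.

*Part 2.* We have $\sum_tb_t\le\log(2T^2/\sqrt{w_1})\le3K$.

*Part 3.* We have $\sum_t\tilde g_t\le3K\log(4T^2/w_1)\le12K^2$. Jensen's inequality gives $\Psi_t\le Z_t^{1-\eta}$, so by (8),

$$
\pi_t(\Gamma_j)\le(\Lambda_{t,j}/Z_t)^\eta\,\tilde w_{t,j}\le e\,\tilde w_{t,j}.
$$

By (7), $\sum_t\pi_{t-1}[h_t]\le24eK^2+2T^{-3}\le70K^2$. ∎

**Proof of Lemma A.2.** Set $R=\kappa^2+10\omega\kappa K$ and $\tau_t=\pi_{t-1}[(\|\delta\|^2_{W_t}-R)_+]$. The integrand is at most $\kappa T$, and it vanishes when $\sum_{s<t}h_s\le9K$. Lemma A.1(1) therefore gives

$$
\mathbb E\sum_t\tau_t\le C,\qquad\mathbb E\|m_T\|^2_{W_T}\le CR.\tag{9}
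$$

Condition on $\mathcal G_t$, and take all norms and inner products with respect to $W_t$. Put $J_t'=\mathbb E_{p_t}\|\zeta_t\|^2$.

*Comparing $J_t$ and $J_t'$.* By Jensen's inequality, both $(\|m_{t-1}\|^2-R)_+$ and $\mathbb E_{\bar p_t}(\|m_t\|^2-R)_+$ are at most $\tau_t$. Hence $\mathbb E_{\bar p_t}(\|\zeta_t\|^2-4R)_+\le4\tau_t$.

Let $f=(\sqrt{\bar p_t}-\sqrt{p_t})_+^2$. Then $\bar p_t\le2p_t+2f$, $f\le\bar p_t$ and $\int f\le2b_t$. It follows that

$$
J_t\le2J_t'+16Rb_t+8\tau_t.\tag{10}
$$

*The drift.* Since $\mathbb E_{\bar p_t}\zeta_t=0$, inequality (2) gives

$$
2\big|\mathbb E_{p_t}\langle m_{t-1},\zeta_t\rangle\big|\le4\sqrt{b_t(R+\tau_t)(J_t+J_t')}\le\tfrac16(J_t+J_t')+24b_t(R+\tau_t).
$$

Expand $\|m_{t-1}+\zeta_t\|^2$, and use (10) and $W_t\succeq W_{t-1}$:

$$
\mathbb E\big[\|m_t\|^2_{W_t}\mid\mathcal G_t\big]-\|m_{t-1}\|^2_{W_{t-1}}
\ge\tfrac56J_t'-\tfrac16J_t-24b_t(R+\tau_t)\ge\tfrac14J_t-C(Rb_t+\tau_t).
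$$

Sum over $t$. By (9) and Lemma A.1(2), $\mathbb E\sum_tJ_t\le CRK\le CK^{1+\omega}$. ∎

## Appendix B. Proofs of Proposition 4.6 and the Examples

### B.1 Proof of Proposition 4.6

Fix $(x,a)$, put $y=\|\delta\|_\Delta^2$, and assume without loss of generality that $c_0\ge2$.

*Part 1.* The function $\phi(\eta)=\int p_\gamma^{1-\eta}p_{\gamma'}^\eta$ is log-convex with $\phi(1)\le1$. By (W), $\phi(1/c_0)\le e^{-y/(2c_0)}$. Hence $1-\mathsf H^2(p_\gamma,p_{\gamma'})=\phi(1/2)\le e^{-y/(4c_0)}$.

The Hessian bound gives $\sqrt{p_{\gamma'}p_{\gamma''}}\ge p_{(\gamma'+\gamma'')/2}\,e^{-B\|\gamma'-\gamma''\|^2/8}$. Integrating,

$$
1-\mathsf H^2(p_{\gamma'},p_{\gamma''})\ge e^{-B\|\gamma'-\gamma''\|^2/8}.\tag{11}
$$

Together these show $y\le c_0B\|\delta\|^2/2=O(1)$, and then $y\le C\,\mathsf H^2(p_\gamma,p_{\gamma'})$.

*Part 2.* Take $\Gamma_1=\gamma+\eta(\Gamma-\gamma)$, which has prior mass $\eta^d$. Split the rest into at most $(1+4/\eta)^d$ sets of diameter at most $\eta\operatorname{diam}\Gamma$. By (11), $\eta=cT^{-2}$ suffices.

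*Part 3.* Let $\psi=\nabla\log p_\gamma$ and $\ell=\langle\psi,\delta\rangle$. Then

$$
\log(p_{\gamma'}/p_\gamma)=\ell-\rho,\qquad 0\le\rho\le B\|\delta\|^2/2.
$$

Let $\delta\to0$ along $\pm z$. From $\mathbb E_\gamma\ell\le\mathbb E_\gamma\rho$ we get $\mathbb E_\gamma\psi=0$. From (W), $\langle\psi,z\rangle$ is sub-Gaussian with proxy $c_0\|z\|_\Delta^2$. Expanding $\mathbb E_\gamma e^{\ell-\rho}=1$ gives $\mathbb E_\gamma\rho=\frac12\mathbb E_\gamma\ell^2+O(\|\delta\|^3)$. Thus $\mathcal I=\mathbb E_\gamma\psi\psi^\top$ satisfies $2\Delta\preceq\mathcal I\preceq c_0\Delta$ and $\|\mathcal I\|\le B$.

Take $M=\mathcal I^{1/2}$ and $S=M^+\psi$. For a unit vector $z$, the variable $f=\langle S,z\rangle$ is $O(1)$-sub-Gaussian under $p_\gamma$. Since $p_{\gamma'}/p_\gamma\le e^\ell$ and $\mathbb E_\gamma e^{2\ell}=O(1)$, it also has sub-Gaussian tails under $p_{\gamma'}$. This proves the second-moment condition. The second condition follows from

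$$
\langle\mu,M\delta\rangle=\mathbb E_{\gamma'}\ell=\mathrm{KL}(p_{\gamma'}\|p_\gamma)+\mathbb E_{\gamma'}\rho\ge2\mathsf H^2\ge y/C.
$$

Next, (W) and $\mathbb E_\gamma[p_{\gamma'}/p_\gamma]=1$ imply $2\mathsf H^2\le\mathrm{KL}(p_\gamma\|p_{\gamma'})\le c_0y/2$. By (2), $\mathbb E_{\gamma'}\rho\le\mathbb E_{\gamma'}\ell\le Cy$. Finally,

$$
\langle\mu-M\delta,z\rangle=\mathbb E_\gamma[f(e^\ell-1-\ell)]-\mathbb E_{\gamma'}[f(e^\rho-1)].
$$

The first term is $O(y)$ by Hölder's inequality. In the second, use $e^\rho-1\le C\rho$ and split at $|f|=C\sqrt{\log T}$. It is $O(y\sqrt{\log T}+T^{-1})$. ∎

### B.2 Proof of Example 4.7

Put $z=(x,ax)$, $M=z^\top$ and $S=D-z^\top\gamma$. Then $\mu=M\delta$ and $\mathsf H^2=1-e^{-(M\delta)^2/8}$, and the log-likelihood has Hessian $-zz^\top$. So Assumption 4.3 and the likelihood condition in case (c) hold. Condition (W) also holds, so Proposition 4.6(2) applies.

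The regret of price $a$ is $|\beta^\top x|(a-a_t^*)^2$. Hence $\Delta_{\rm Exploit}=O(\sigma^2)$.

The optimal price is a function of $(\alpha^\top x,\beta^\top x)$ with bounded first and second derivatives. Take $Q=C\,I_2\otimes xx^\top$. The first-derivative bound gives Assumption 4.4(i) for all three rules. For the median we use that its squared distance to $a_t^*$ is at most twice the posterior mean squared distance. The second-derivative bound gives Assumption 4.4(ii) for averaging.

Averaged over the random sign, the matrix $(1,a_t)^\top(1,a_t)$ has determinant $\sigma^2$ and bounded trace. Therefore $\bar\Delta_t\succeq c\sigma^2\bar Q_t$, and $u_t(v)=0$ for $v=1/(c\sigma^2)$. Theorem 4.5 gives regret $O(\sigma^2T+\mathcal C/\sigma^2)$.

For i.i.d. contexts, $\bar Q_t$ is constant, so $u_t(0)\le1/(c\sigma^2(t-1))$. The same bound then holds with $\mathcal C=K\log T$.

Take $\sigma^4=\mathcal C/T$ to obtain $O(\sqrt{\mathcal CT})$. If this value of $\sigma$ exceeds $\sigma_0$, the trivial bound $O(T)$ suffices. ∎

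### B.3 Proof of Example 4.8

Let $q=l/(h+l)$, $\tilde a_t=\mathtt{Alg}^*(H_t)$ and $\phi_t=F_\gamma(a_t\mid X_t)-q$. The regret in period $t$ is $(h+l)\int_{a_t^*}^{a_t}(F_\gamma-q)\le C\phi_t^2$.

Suppose $\phi_t\ge0$. With posterior probability at least $1/2$, we have $F_{\gamma'}(\tilde a_t\mid X_t)\le q$. The event $\{D_t<a_t\}$ is observed, so $|F_\gamma(a_t\mid X_t)-F_{\gamma'}(a_t\mid X_t)|\le\sqrt{2h_t(\gamma')}$. For these $\gamma'$,

$$
|\phi_t|\le\sqrt{2h_t(\gamma')}+C|a_t-\tilde a_t|.
$$

The case $\phi_t<0$ is symmetric. Hence $\phi_t^2\le8\pi_{t-1}[h_t]+C(a_t-\tilde a_t)^2$. Now apply Lemma A.1(3), which uses only Assumption 4.2. ∎

## Appendix C. Proof of Theorem 4.9

The wrong environments form $3k$ blocks, each with $k$ unknown bits. The contexts make the learner spend of order $k$ units of information on the bits of one block, while the true environment gains only a constant in log-odds. A used block is then pushed down and its bits are made uncertain again, so the same coordinates can be reused.

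**Step 1: the instance.** Put

$$
k=\Big\lfloor\min\big\{\sqrt{(d-2)/6},\ \tfrac12\log n\big\}\Big\rfloor\ge2,\qquad
n_0=\Big\lfloor\frac{n-1}{3k2^k}\Big\rfloor\ge1,\qquad L=\log(n_02^k).
$$

Then $k\asymp k_*$, $L\ge1$ and $L\asymp\log n$.

Index $6k^2$ coordinates by a block $j\le3k$, a pair $i\le k$, and a side $b\in\{1,2\}$. Block $j$ consists of the $2^k$ vectors $\theta=\sum_ie_{jib_i}$, each in $n_0$ copies with distinct labels $\iota\in[0,1]$. The true environment has $\theta=0$. Set

$$
\alpha=(2,-\theta/\sqrt k,\iota),\qquad\beta=(-1,\theta/\sqrt k,0),\qquad x=(1,\sqrt k\,\xi,0),
$$

padded with zeros, where $k\|\xi\|^2\le1/16$. Prices lie in $[1/2,3/2]$.

With $u=\langle\theta,\xi\rangle\in[-\frac14,\frac14]$, mean demand is $2-a+u(a-1)$ and the optimal price is $1+\frac u{2(1-u)}$. The conditions of Example 4.7 thus hold with absolute constants, and $\mathrm{Regret}=\mathbb E\sum_t(a_t-1)^2$.

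Our contexts will be $\mathcal F_{t-1}$-measurable. Since the perturbation is centered,

$$
\mathbb E[(a_t-1)^2\mid\mathcal F_{t-1}]\ge0.16\,\pi_{t-1}[u^2].\tag{12}
$$

Let $s=(kL/T)^{1/4}$. The condition on $T$ ensures that $s^2\le1/(96k^2)$ and $s^2\le1/(32\log(8T))$.

**Step 2: the posterior.** Each $\xi$ will have entries in $[-s,s]$ and touch at most one pair in each block. Hence $k\|\xi\|^2\le6k^2s^2\le1/16$.

Start $y_{jib}$ at zero. In each period add $g\epsilon_t-g^2/2$ to it, where $g=\xi_{jib}(a_t-1)$. The log-likelihood ratio of $\theta$ against the truth is then $\sum_iy_{jib_i}$. Define

$$
Y_j=\sum_i\log\frac{e^{y_{ji1}}+e^{y_{ji2}}}2,\qquad w_{ji}=y_{ji1}-y_{ji2}.
$$

The posterior weights of block $j$ and of the truth are proportional to $e^{Y_j}$ and $e^{-L}$. Within block $j$, we have $b_i=1$ with probability $q_{ji}=1/(1+e^{-w_{ji}})$.

**Step 3: the context rule.** The rule runs through stages $\nu=1,\dots,\lfloor L\rfloor$. Each block holds a ticket $\nu_j$, initially $j$. During stage $\nu$ the tickets are $\nu,\dots,\nu+3k-1$, and the block with ticket $\nu$ is the *head*.

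A block is either *falling* or *parked*, and all blocks start out falling. A falling block is parked as soon as $Y_j\le-\nu_j$. At that moment we record its values as $Y_j^0$ and $w_{ji}^0$.

Each period is of one of two types. Unspecified entries of $\xi$ are zero.

- **Probe.** This type is used if the head $j$ is parked and has posterior mass at least $1/12$. Take the first $i$ with $|w_{ji}-w_{ji}^0|<1$, and set $(\xi_{ji1},\xi_{ji2})=s(1-q_{ji},-q_{ji})$.
- **Push.** Otherwise, act on every falling block. If it has a pair with $|w_{ji}|>1$, put $s$ on the likelier side of the first such pair. If not, put $s$ on both sides of pair 1.

The stage is completed after a probe if $|w_{ji}-w_{ji}^0|\ge1$ for all $i$, or if $|Y_j-Y_j^0|\ge1/2$. The head then receives ticket $\nu+3k$ and starts falling.

The rule stops after the last stage, or after any period with $s|\epsilon_t|>1/4$. From then on $\xi=0$. A period is *active* if the rule has not stopped before it. The second kind of stop has probability at most $2Te^{-1/(32s^2)}\le1/4$.

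**Step 4: an invariant.** At the start of an active period, all earlier increments of the $y_{jib}$ have absolute value at most $1/4$. We claim that every parked block satisfies

$$
|w_{ji}^0|\le1\ \text{ for all }i,\qquad-\nu_j-\tfrac14\le Y_j^0\le-\nu_j.\tag{13}
$$

This holds at a block's first parking, because all its $w_{ji}$ are still zero.

Suppose (13) holds for the head of stage $\nu$. When the stage is completed, that block has $|w_{ji}|\le5/2$ and $Y_j\ge-\nu-1$. While a pair with $|w_{ji}|>1$ is being pushed, only its larger $y$-value moves, and $|w_{ji}|$ stays at least $3/4$. That pair's term in $Y_j$ therefore never falls more than $7/4$ below its value at the end of the stage.

So $Y_j\ge-\nu-1-7k/4>-\nu-3k$, up to and including the period in which the last pair reaches $|w_{ji}|\le1$. The block is not parked before then, and later pushes leave its $w_{ji}$ unchanged. This proves (13).

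**Step 5: every active period is costly.** In stage $\nu$, the head has weight at least $e^{-\nu-1}$. The truth has weight at most $e^{-\nu}$. The other parked blocks have total weight at most $e^{-\nu}/(e-1)$. Hence the head and the falling blocks together have posterior mass greater than $1/6$.

In a push, the falling blocks therefore have mass at least $1/12$, and $u=s$ with posterior probability at least $1/24$. In a probe, $|w_{ji}|<2$ by (13), so

$$
\pi_{t-1}[u^2]\ge s^2q_{ji}(1-q_{ji})/12\ge s^2/120.
$$

By (12), each active period has conditional expected regret at least $s^2/750$.

**Step 6: every completed stage is costly.** For a parked head $j$, define

$$
P=\sum_i(w_{ji}-w_{ji}^0)^2+4k(Y_j-Y_j^0)^2.
$$

In each stage $P$ starts at zero, changes only in probes, and is at least $k$ at completion.

Consider a probe and condition on $\mathcal G_t$. Write $g=s(a_t-1)$ and $q=q_{ji}$. The increment of $w_{ji}$ is $g\epsilon_t-g^2(1-2q)/2$. The first term of $P$ thus grows by at most $3g^2$ in expectation.

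The increment of $Y_j$ is $\log G$, where

$$
G=\mathbb E_\chi\exp(g\chi\epsilon_t-g^2\chi^2/2)
$$

and $\chi$ equals $1-q$ with probability $q$, and $-q$ otherwise. Since $\mathbb E\chi=0$, Jensen's inequality gives $G\ge e^{-g^2/8}\ge1/2$. Also $\mathbb EG=1$. With an independent copy $\chi'$,

$$
\mathbb EG^2=\mathbb Ee^{g^2\chi\chi'}\le1+g^4.
$$

For $G\ge1/2$ we have $|\log G|\le2|G-1|$ and $|\log G-(G-1)|\le(G-1)^2$. Hence $|\mathbb E\log G|\le g^4$ and $\mathbb E\log^2G\le4g^4$. Since $|Y_j-Y_j^0|<1/2$ before the probe, the second term of $P$ grows by at most $20kg^4\le g^2$ in expectation.

Summing over all probes gives

$$
k\,\mathbb E[\text{number of completed stages}]\le4s^2\,\mathrm{Regret}.\tag{14}
$$

**Step 7: conclusion.** If all $\lfloor L\rfloor$ stages are completed with probability at least $1/4$, then (14) gives $\mathrm{Regret}\ge k\lfloor L\rfloor/(16s^2)$.

Otherwise each period is active with probability at least $1/2$, and Step 5 gives $\mathrm{Regret}\ge Ts^2/1500$.

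Since $s^2=\sqrt{kL/T}$, both bounds are at least $c\sqrt{kLT}$. ∎
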